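# Decentralized Intermittent Feedback Control of Unknown Non-triangular Systems: Randomization Attains the Limit sin(π/n) for Order-n Chains with Time-invariant Lipschitz Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much non-triangular coupling decentralized intermittent feedback can tolerate. We consider integrator chains whose unmatched couplings are, up to bounded disturbances, sums of unknown time-invariant globally Lipschitz functions of the individual subsystem states. Only a matrix $H$ of growth gains and a Lipschitz bound are known. The matched uncertainties may vary arbitrarily fast and grow linearly at an unknown rate. For chains of equal order $n$, we prove that the closed loop can be kept bounded for all such plants if and only if the spectral radius of $H$ is less than $\sin(\pi/n)$. At or above this limit no controller succeeds, even a centralized one that knows the plant. Below it, one controller succeeds with probability one, although each subsystem uses only its own event-triggered state, a common clock and private random numbers. The state approaches a residual set that scales linearly with the disturbance bound and the triggering threshold, up to a random factor with a polynomial tail, and Zeno behavior is excluded. Sufficiency extends to unequal orders. By comparison, fixed linear feedback tolerates only exponentially small coupling. The result is an existence theorem, and its constants are very large.

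## I. Introduction

Decentralized control of interconnected systems is well understood when the interconnections have a suitable structure, since local high gain then dominates them [2], [3]. Triangular structure plays the same role in adaptive control with triggered inputs [4], triggered measurements [5], or time-varying parameters without known bounds [6].

Much less is known without such structure. Cai, Wen and their coauthors [7], [8] applied backstepping to uncertainties bounded by the norm of the whole state. Sun, Huang and Song [1] added time-varying parameters and intermittent transmission of both states and inputs. Their theorems state no limit on the coupling gains, but their proofs need one: the design gains must exceed a term that itself grows with those gains. For a pure integrator chain their continuous controller is linear, and Section V shows that every fixed linear feedback fails at a coupling exponentially small in the order.

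This leaves a question of the kind that Xie and Guo [9] posed for scalar discrete-time systems. What is the largest non-triangular uncertainty that feedback can handle, and how much of it is lost when the controllers are decentralized, intermittent and ignorant of the couplings?

We answer it for chains of equal order $n$ with pairwise, time-invariant Lipschitz couplings. The limit is $\rho(H)=\sin(\pi/n)$, and none of it is lost if the controllers have a common clock and may randomize. Two difficulties arise. First, the inputs that steer such a network must be coordinated, yet there is no communication link. Second, a Lipschitz function can behave differently at every scale, so a model of it on one ball says little about a much larger ball.

We meet the first difficulty by using the couplings as communication channels. After a suitable rescaling, each coupling is either negligible or strong enough to carry a message of any prescribed length in a fixed time. We meet the second by running a randomly chosen signaling protocol at every scale simultaneously. A single correct choice forms a barrier that the state cannot cross. A local random search then brings the state down to a barrier near the disturbance level.

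Several ingredients have precedents. Signaling through the plant goes back to Witsenhausen [10] and underlies decentralized control of known linear plants [11], [12]. Searching through a list of controllers is due to Mårtensson [13] and, for compact families of linear plants, to Fu and Barmish [14]. Uncoordinated random trials are used in game theory [15]. The number $\sin(\pi/n)$ is the distance to uncontrollability of an integrator chain [16], [17]. Our steering lemma uses the weighted duality method of [18] and a fixed point argument as in [19]. To our knowledge, no earlier result reaches this limit with decentralized control of unknown nonlinear couplings.

## II. Problem Formulation

Consider $N$ interconnected subsystems of orders $n_i\ge2$:

$$
\dot x_i=A_ix_i+b_i\big(u_i+g_i(x,u,t)\big)+f_i(x,u,t),\qquad i=1,\dots,N. \tag{1}
$$

Here $A_ix_i=(x_{i,2},\dots,x_{i,n_i},0)^T$, $b_i=(0,\dots,0,1)^T$, and the last component of $f_i$ is zero. The functions $f_i,g_i$ are measurable and locally Lipschitz in $x$. We write $\|\cdot\|$ for the Euclidean norm, $|x|=\max_i\|x_i\|$ for network vectors, and $\rho$ for the spectral radius.

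The objective is to design local controllers, each using only intermittent measurements of its own subsystem, such that

- all closed-loop signals are bounded, and the state approaches a residual set that does not depend on the initial state;
- Zeno behavior does not occur.

The design data are the orders, a nonnegative matrix $H=[h_{ij}]$, and a constant $L_0\ge\max h_{ij}$, which may be arbitrarily large. Let $\Phi$ be the set of all arrays $\phi=(\phi_{ij})$ of maps $\phi_{ij}:\mathbb R^{n_j}\to\mathbb R^{n_i}$ with last component zero and

$$
\|\phi_{ij}(\xi)\|\le h_{ij}\|\xi\|,\qquad \|\phi_{ij}(\xi)-\phi_{ij}(\xi')\|\le L_0\|\xi-\xi'\|. \tag{2}
$$

**Assumption 1.** For some unknown $\phi\in\Phi$ and unknown $\epsilon\ge0$,

$$
\Big\|f_i(x,u,t)-\sum_{j=1}^N\phi_{ij}(x_j)\Big\|\le\delta|x|+\epsilon .
$$

The small constant $\delta>0$ is determined by the design data in (8).

**Assumption 2.** For some unknown $L\ge0$, $|g_i(x,u,t)|\le L|x|+\epsilon$.

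**Assumption 3.** With $\mu_i=\sin(\pi/n_i)$, we have $\rho([h_{ij}/\mu_i])<1$.

**Remark 1.** In the notation of [1], $h_{ij}=(\sum_{k<n_i}\hbar_{ij,k}^2)^{1/2}$ and $g_i=\varphi_i^T\theta_i(t)+\psi_i+\sum_jf_{ij,n_i}$. Assumption 2 thus covers all the matched terms of [1], with no known bound on $\theta_i$ and no condition on its speed. Assumption 1 is stronger than the growth bound of [1], because the main part of the unmatched coupling must be time-invariant and Lipschitz. Example 2 shows that the growth bound alone does not suffice.

## III. Decentralized Control by Signaling Through the Couplings

We first study the auxiliary system

$$
\dot z_i=A_iz_i+b_iv_i+\sum_j\phi_{ij}(z_j)+d_i,\qquad \phi\in\Phi, \tag{3}
$$

where controller $i$ receives a measurement $\bar z_i$ of $z_i$. Section IV reduces (1) to this form. The *subnetwork* $\mathcal A\subset\{1,\dots,N\}$ is (3) with $i,j$ restricted to $\mathcal A$. Assumption 3 is in force throughout Sections III and IV.

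For $T>0$, let

$$
\mathcal U=\Big\{v\in H^1(0,T):\ \sup|v|\le1,\ \int_0^T\dot v^2\,dt\le1\Big\}.
$$

This set is convex and compact in the supremum norm.

**Lemma 1.** There are $T,K>0$ with the following property. For every $\phi\in\Phi$, every subnetwork with $d=0$ can be steered in time $T$ from any state $z^0$ to any state $z^1$ by inputs $v_i\in K(|z^0|+|z^1|)\,\mathcal U$.

**Proof.** See Appendix A.

Fix these constants. A *period* consists of $N^2$ *signaling slots* followed by $N$ *search slots*, each of length $T$. Put

$$
P=(N^2+N)T,\qquad \Lambda=1+NL_0,\qquad E=(1+P)e^{\Lambda P}.
$$

By Gronwall's inequality, two solutions of the same subnetwork on an interval $[t_0,t_1]$ of length at most $P$ satisfy

$$
\sup|z-z'|\le E\big(|z(t_0)-z'(t_0)|+\sup|v-v'|+\sup|d-d'|\big). \tag{4}
$$

Call $\phi_{ij}$ *strong* if $\limsup_{\|\xi\|\to\infty}\|\phi_{ij}(\xi)\|/\|\xi\|>0$. A strong coupling provides a channel of unlimited range.

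**Lemma 2.** Let $\mathcal A\subsetneq\mathcal S$, and suppose that $\phi_{ij}$ is strong for some $j\in\mathcal A$ and $i\in\mathcal S\setminus\mathcal A$. Then there is a *receiver* $r\in\mathcal S\setminus\mathcal A$ with the following property. For every $a\ge0$, some $H^1$ input that vanishes outside $\mathcal A$ gives $\max_{[0,T]}\|z_r\|=a$ in the subnetwork $\mathcal S$, started from zero with $d=0$.

**Proof.** See Appendix B.

In a search slot, let $m_i$ be the supremum of $\|\bar z_i\|$ over the closed interval from the start of the period's first search slot to the start of the current slot. Inputs proportional to these local quantities suffice to bring the whole network close to rest.

**Lemma 3.** There are constants $\Gamma,c_*>0$, depending only on the design data, with the following property. Suppose that $|d|\le D$ and $|\bar z-z|\le D$ during the search slots, where $D>0$. At the start of each search slot one can choose target inputs $v_i^*\in\Gamma m_i\,\mathcal U$, depending on the past of the whole network, such that if $\sup|v-v^*|\le D$ in every search slot, then $|z|\le c_*D$ at the end of the period.

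**Proof.** See Appendix C.

**Definition 1.** A *protocol* $\mathcal P$ consists of constants $Q,X_1,\dots,X_N\ge1$ and measurable local rules $\mathcal P_1,\dots,\mathcal P_N$. At the start of each signaling slot, $\mathcal P_i$ selects $v_i$ for that slot from a finite subset of $Q\,\mathcal U$, using only $\bar z_i$ since the start of the period. It selects zero if $\|\bar z_i\|\le1$ so far in the period.

The protocol is *valid for* $\phi$ if the following holds for (3) on $[0,P]$, whatever inputs with $|v_i|\le\Gamma m_i$ are applied in the search slots. If $\|z_i(0)\|\le X_i+1$ for all $i$, and $|d|\le1$ and $|\bar z-z|\le1$ on $[0,t]$, then

$$
|z|\le Q\ \text{ on }[0,t],\qquad\text{and, if }t=P,\qquad \|z_i(P)\|\le X_i-1\ \text{ for all }i. \tag{5}
$$

We can now state the first result.

**Theorem 1.** Under Assumption 3, there are finitely many protocols $\mathcal P^1,\dots,\mathcal P^M$ such that, for every $\phi\in\Phi$, at least one of them is valid.

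**Proof.** In Steps 1–3 we suppose that every $\phi_{ij}$ is either strong or identically zero, and construct a protocol for which (5) holds even when $|d|\le2$. Step 4 removes this restriction.

**Step 1: Components and messages.** Draw an edge $j\to i$ when $\phi_{ij}$ is strong. Order the strongly connected components so that all edges between them go forward, and treat them in this order.

Let $\mathcal S$ be the current component. The earlier components already have state bounds. Hence $z_{\mathcal S}$ solves the subnetwork $\mathcal S$ with a disturbance bounded by a known constant $D\ge2$. For $i\in\mathcal S$ set

$$
X_i=X:=1+2ED\,[2E(1+\Gamma)]^N. \tag{6}
$$

At time $0$, each $j\in\mathcal S$ rounds $\bar z_j(0)$ to a point $\hat z_j$ of a fixed finite set. We arrange that $\hat z_j=0$ if $\|\bar z_j(0)\|\le1$, and that the rounding error is at most $1$ if $\|\bar z_j(0)\|\le X+2$. Thus $\|\hat z_j-z_j(0)\|\le2$. Number the possible messages $\hat z_j$ by $k=0,1,\dots$, with $k=0$ for the zero vector.

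**Step 2: Broadcast.** The messages are broadcast one after another. Initially only $\mathcal A=\{j\}$ knows $\hat z_j$. As long as $\mathcal A\ne\mathcal S$, an edge leads from $\mathcal A$ to $\mathcal S\setminus\mathcal A$, so Lemma 2 provides a receiver $r$. We use one slot to inform $r$, and then add it to $\mathcal A$. This schedule is fixed in advance.

Let $B$ bound $|z_{\mathcal S}|$ at the start of the slot for all possible messages, with $B=X+1$ in the first slot. Put $\theta=E(B+D)+1$. By Lemma 2, assign to message $k$ an input supported on $\mathcal A$ whose response from zero has $\max\|z_r\|=3k\theta$. For $k=0$ take the zero input.

Each member of $\mathcal A$ applies its own component of the input for the message it holds. The other members of $\mathcal S$ apply zero. By (4),

$$
\Big|\sup_{\text{slot}}\|\bar z_r\|-3k\theta\Big|\le\theta ,
$$

so $r$ recovers $k$ exactly by choosing the nearest level. Only finitely many inputs can occur, so (4) gives a bound $B$ for the next slot.

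All broadcasts take $|\mathcal S|(|\mathcal S|-1)\le N^2-1$ slots, however many messages are possible. Zero input is applied in any remaining slots before slot $N^2$.

**Step 3: Steering.** Every member of $\mathcal S$ now knows $\hat z_{\mathcal S}$, and therefore all inputs applied in $\mathcal S$. All members can compute the same nominal trajectory, which starts from $\hat z_{\mathcal S}$ and has no disturbance. In slot $N^2$ they apply a preassigned input from Lemma 1 that steers it to zero. This input is taken to be zero if $\hat z_{\mathcal S}=0$.

The true and nominal trajectories have the same inputs throughout. Applying (4) over all the signaling slots gives

$$
|z_{\mathcal S}(N^2T)|\le E(2+D)\le2ED. \tag{7}
$$

This bound does not depend on the size of the signals.

Suppose $|z_{\mathcal S}|\le Y$ since the first search slot began, where $Y\ge D$. Then $m_i\le2Y$ for $i\in\mathcal S$, and (4) gives $|z_{\mathcal S}|\le2E(1+\Gamma)Y$ during the next slot. By (6) and (7), $|z_{\mathcal S}(P)|\le X-1$.

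The same estimates bound $z_{\mathcal S}$ on every initial interval on which the hypotheses hold, so we may pass to the next component. Finally, choose $Q$ to cover all state bounds and all inputs. A controller that has seen only $\|\bar z_i\|\le1$ has formed and decoded only zero messages, so it applies zero, as Definition 1 requires.

**Step 4: Rescaling and compactness.** By the Arzelà–Ascoli theorem, $\Phi$ is compact for locally uniform convergence. It is invariant under the scalings $\phi^R(\xi)=\phi(R\xi)/R$.

Given $\phi\in\Phi$, choose $\phi^*$ in the closure of $\{\phi^R:R\ge1\}$ with the fewest nonzero entries. Every nonzero entry of $\phi^*$ is strong. Otherwise a limit point of $(\phi^*)^R$ as $R\to\infty$ would lie in the same closure and have fewer nonzero entries.

Let $\mathcal P^*$ be the protocol constructed above for $\phi^*$. It is valid for every $\psi$ in the open set

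$$
\mathcal O=\Big\{\psi\in\Phi:\ \sum_j\max_{\|\xi\|\le Q+1}\|\psi_{ij}(\xi)-\phi^*_{ij}(\xi)\|<1\ \text{ for all }i\Big\}.
$$

Indeed, while $|z|\le Q+1$, the model error and $d$ together are at most $2$. Then $|z|\le Q$, so the value $Q+1$ is never reached.

Choose $R\ge1$ with $\phi^R\in\mathcal O$. The protocol $\bar z_i\mapsto R\,\mathcal P_i^*[\bar z_i/R]$, with constants $RQ$ and $RX_i$, is valid on the neighborhood $\{\psi:\psi^R\in\mathcal O\}$ of $\phi$. Finitely many such neighborhoods cover $\Phi$. ∎

**Remark 2.** For linear plants, as in [11], [12], the signaling graph is the same at all amplitudes. A nonlinear coupling may disappear and reappear as the amplitude grows, or be unbounded yet too narrowly concentrated to carry a large signal. The choice of $\phi^*$ in Step 4 deals with both possibilities.

## IV. Decentralized Event-triggered Control of the Unknown Plant

### A. Event Triggering Mechanism

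We use constant thresholds, as in [1]. Fix $\Delta>0$. The transmitted state $\bar x_{i,k}$ and the applied input $u_i$ are held constant between events. At $t=0$ they equal $x_{i,k}$ and the command $\alpha_i$ defined below. They are reset to the current values of these signals whenever, respectively,

$$
|x_{i,k}-\bar x_{i,k}|\ge\Delta/\sqrt{n_i},\qquad |\alpha_i-u_i|\ge\Delta .
$$

Thus $|x-\bar x|\le\Delta$ and $|u-\alpha|\le\Delta$. The value $\bar x_i$ is sent only to controller $i$.

### B. Controller Design

Take a common $Q$ for the protocols of Theorem 1, and set

$$
G=[E(2Q+\Gamma+2)]^{N^2+N},\qquad \eta=\frac1{8G(c_*+1)},\qquad \delta=\frac{\eta}{\Lambda+2}. \tag{8}
$$

Let $\mathcal W\subset\mathcal U$ be a finite $\eta/(2\Gamma)$-net in the supremum norm. Define the scales

$$
R_\ell=\Delta\,\Theta^\ell,\qquad \Theta=2Q+2,\qquad \ell=0,1,\dots
$$

Time is divided into consecutive periods of length $P$. Controller $i$ has an integrator $\dot\zeta_i=v_i$, which is reset to $\bar x_{i,n_i}$ at the start of every period. It forms

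$$
\bar z_i=(\bar x_{i,1},\dots,\bar x_{i,n_i-1},\zeta_i)^T,\qquad \bar e_i=\bar x_{i,n_i}-\zeta_i,
$$

and issues the command

$$
\alpha_i=v_i-\bar e_i|\bar e_i|/\Delta, \tag{9}
$$

$$
v_i=\begin{cases}\displaystyle\sum_{\ell\ge0}R_\ell\,\mathcal P_i^{\,\omega_{i,\ell}}[\bar z_i/R_\ell]&\text{in a signaling slot},\\[2mm] \Gamma m_i\,\xi_i&\text{in a search slot}.\end{cases} \tag{10}
$$

Each index $\omega_{i,\ell}$ is drawn once, uniformly from $\{1,\dots,M\}$. Each waveform $\xi_i$ is drawn afresh in every search slot, uniformly from $\mathcal W$. All draws are independent and private, and the plant is fixed before they are made. The sum in (10) is finite, because a level is silent until $\|\bar z_i\|$ exceeds its scale.

The inner loop (9) suppresses the matched terms, in the spirit of integral sliding mode control [20]. Put

$$
z_i=(x_{i,1},\dots,x_{i,n_i-1},\zeta_i)^T,\qquad \sigma=\epsilon+(1+L)\Delta,\qquad C_0=8(\Lambda+2)/\delta .
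$$

Let $S(t)$ be the supremum of $|z|$ since the start of the current period. At the end of a period, $z$ denotes the value before the reset.

**Lemma 4.** Under Assumptions 1 and 2, within each period $z$ satisfies (3) with

$$
\max\{|d|,\ |\bar z-z|,\ |x-z|\}\le\eta S(t)+C_0\sigma . \tag{11}
$$

**Proof.** See Appendix D.

The main result is the following.

**Theorem 2.** Consider system (1) under Assumptions 1–3, with the controller (9)–(10) and the triggering mechanism above. There are constants $C,c>0$, depending only on the orders, $H$ and $L_0$, such that for every initial state and every $\gamma\ge1$:

i) the solution exists for all $t\ge0$, all closed-loop signals are almost surely bounded, and

$$
\Pr\Big\{\sup_{t\ge0}|x(t)|>\gamma\,(|x(0)|+\sigma)\Big\}\le C\gamma^{-c};
$$

ii) the residual satisfies

$$
\Pr\Big\{\limsup_{t\to\infty}|x(t)|>\gamma\,\sigma\Big\}\le C\gamma^{-c};
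$$

iii) Zeno behavior does not occur, and almost surely the number of events per unit time is bounded.

**Proof.** The proof has five steps. In Steps 1–3, time is measured from the start of an arbitrary period.

**Step 1: A bound for all draws.** Within a slot, $v$ is a fixed bounded function. By (3) and (11), $z$ cannot escape in finite time, so $x$, $u$ and $\dot x$ are bounded on the slot. The events of each sensor are therefore separated by a positive time. Between sensor events, $\alpha_i$ is Hölder continuous with a uniform constant, so input events cannot accumulate either. Hence the solution is global.

Let $S_q$ be the value of $S$ at the start of slot $q$, and put $D=\eta S(P)+C_0\sigma$. Only levels with $R_\ell<S_q+D$ contribute to (10). Summing the geometric series gives $|v|\le(2Q+\Gamma)(S_q+D)$ in either kind of slot. By (4),

$$
S_{q+1}+D\le E(2Q+\Gamma+2)(S_q+D).
$$

Thus $S(P)\le G(|x(0)|+2D)$. Since $4G\eta\le1$,

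$$
S(P)\le\bar S:=4G\,(|x(0)|+C_0\sigma). \tag{12}
$$

**Step 2: A correct level is a barrier.** Call level $\ell$ *good* if $\omega_{1,\ell},\dots,\omega_{N,\ell}$ all equal the first index of a protocol valid for $\phi^{R_\ell}$. The levels are good independently, each with probability $M^{-N}$.

Suppose that $\ell$ is good and $R=R_\ell\ge4C_0\sigma$. With the constants $X_i$ of its protocol, let

$$
\mathcal X_\ell=\{x:\ \|x_i\|\le X_iR\ \text{ for all }i\}\supset\{x:|x|\le R\}.
$$

We claim that $x(0)\in\mathcal X_\ell$ implies

$$
|x|\le(Q+1)R\ \text{ on }[0,P],\qquad x(P)\in\mathcal X_\ell, \tag{13}
$$

whatever the other draws are. As long as $S\le2QR$, the following hold:

- the right side of (11) is at most $R/2$, because $8Q\eta\le1$;
- all higher levels are silent, because $|\bar z|<\Theta R$;
- the lower levels contribute at most $QR/(\Theta-1)\le R/2$ to each $v_i$.

Count the lower levels as part of the disturbance. Then $z/R$ satisfies the hypotheses of Definition 1 for $\phi^R$. Hence $S\le QR$, and by continuity $S$ never reaches $2QR$. Now (5) and $|x-z|\le R/2$ give (13).

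**Step 3: Contraction with positive probability.** Put $\bar D=\eta\bar S+C_0\sigma\le\bar S$. By (11) and (12), Lemma 3 applies with $D=\bar D$, and $m_i\le2\bar S$. Every target in $\Gamma m_i\,\mathcal U$ is therefore within $\eta\bar S\le\bar D$ of an element of $\Gamma m_i\mathcal W$.

It follows that at least one sequence of search draws gives $|z(P)|\le c_*\bar D$. By (8), (11) and (12), this sequence yields

$$
|x(P)|\le\tfrac12|x(0)|+C_1\sigma,\qquad C_1=2(c_*+1)C_0. \tag{14}
$$

Given all the indices $\omega_{i,\ell}$ and all earlier draws, (14) thus holds with probability at least $p_0=|\mathcal W|^{-N^2}$.

**Step 4: Stability analysis.** For $r\ge\Delta$, let $R(r)$ be the smallest scale $R_\ell\ge r$ of a good level. It is almost surely finite, and

$$
\Pr\{R(r)>\Theta^kr\}\le(1-M^{-N})^k,\qquad k=1,2,\dots \tag{15}
$$

Since $3C_1\ge4C_0$, applying (13) in successive periods gives

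$$
\sup_{t\ge0}|x(t)|\le\bar X:=(Q+1)\,R\big(|x(0)|+3C_1\sigma\big).
$$

Together with (15), this proves the estimate in i). The signals $z,v,\alpha,u$ are then bounded by (9)–(12).

Moreover, $\dot x$ is bounded, and on all slots $v_i$ lies in one fixed multiple of $\mathcal U$. The estimates on the events in Step 1 are therefore uniform in time. This proves iii).

**Step 5: Performance analysis.** Condition on all the indices $\omega_{i,\ell}$, and choose $J$ with $2^{-J}\bar X\le C_1\sigma$. If (14) holds in $J$ consecutive periods, then $|x|\le3C_1\sigma$ at their end. Each successive block of $J$ periods has conditional probability at least $p_0^J$ of doing so. Hence some block does so almost surely.

From then on, (13) applies to the good level with scale $R(3C_1\sigma)$. Therefore

$$
\limsup_{t\to\infty}|x(t)|\le(Q+1)\,R(3C_1\sigma)\qquad\text{almost surely}.
$$

This bound does not depend on the initial state, and (15) gives ii). ∎

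**Remark 3.** If $\epsilon=0$, then $\sigma=(1+L)\Delta$. For a given plant, the residual can then be made as small as desired, with any confidence below one, by decreasing $\Delta$.

**Remark 4.** Suppose the unknown $\phi$ is positively homogeneous, for example linear. Then $\phi^R=\phi$, and the choice $\omega_{i,\ell}=1+(\ell\bmod M)$ makes every $M$th level good. The proof gives $\sup|x|\le C(|x(0)|+\sigma)$ for all draws and $\limsup|x|\le C\sigma$ almost surely, with a deterministic $C$.

## V. Sharpness and Examples

The results are illustrated analytically. We first show that the coupling condition cannot be weakened.

**Theorem 3.** Let all $n_i=n$ and $\rho(H)\ge\sin(\pi/n)$. For every $\epsilon>0$ there is a plant satisfying Assumptions 1 and 2 with $\delta=L=0$ whose state, started from zero, is unbounded under every input.

Consequently, for equal orders, a controller that keeps every plant satisfying Assumptions 1 and 2 (with $\delta=0$) almost surely bounded exists if and only if $\rho(H)<\sin(\pi/n)$.

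**Proof.** Let $\vartheta=\pi/n$ and $\mu=\sin\vartheta$. Define the unit vectors

$$
p_k=\sqrt{2/n}\,\sin k\vartheta,\qquad r_k=\sqrt{2/n}\,\cos k\vartheta,\qquad k=1,\dots,n.
$$

Then $p_n=0$ and $A_i^Tp=(\cos\vartheta)p-\mu r$. Let $\varpi\ge0$ be a left Perron vector of $H$ with $\sum_i\varpi_i=1$. Take $g_i=0$ and

$$
f_i=\frac{\mu}{\rho(H)}\sum_jh_{ij}\,p\,r^Tx_j+\epsilon p .
$$

These couplings satisfy (2). The function $W=\sum_i\varpi_i\,p^Tx_i$ obeys $\dot W=(\cos\vartheta)W+\epsilon$ for every input, so it is unbounded. The last assertion follows by combining this with Theorem 2. ∎

**Example 1 (linear feedback).** Consider one chain under $u=-\sum_{k=0}^{n-1}a_kx_{k+1}$. This includes the continuous controller of [1] when $\varphi=\psi=0$. Suppose the closed-loop matrix remains Hurwitz whenever any single entry is changed by at most $h$. Then

$$
h\le n(n+1)\,2^{1-n/2}. \tag{16}
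$$

To see this, put $a_n=1$, $\chi(s)=\sum_{k=0}^na_ks^k$ and $\bar a=\max_k a_k$. Adding $\tau x_n$ to equation $k<n$ changes the coefficient of $s^{n-2}$ to $a_{n-2}+\tau a_{k-1}$. Hence $h<1$, and $a_{n-l}\ge h\bar a$ for some $l\in\{0,1,2\}$. Adding $\tau x_1$ to equation $k\le n$ makes the matrix singular at $\tau=a_0/a_k$, so $a_0\ge h\bar a$.

Each root $s_j$ of $\chi$ satisfies $|1-s_j|^2\ge\max\{2|s_j|,|s_j|^2\}$. Use the second bound for the $l$ roots of largest modulus, whose product has modulus at least $a_{n-l}/n^2$, and the first bound for the others. This gives

$$
(n+1)^2\bar a^2\ge\chi(1)^2\ge2^{n-2}a_0a_{n-l}/n^2\ge2^{n-2}h^2\bar a^2/n^2,
$$

which is (16). For $n=50$, the bound (16) is below $1.6\times10^{-4}$, whereas Theorem 2 covers every $h<\sin(\pi/50)\approx0.063$.

**Example 2 (the growth bound alone is not enough).** Let $N=1$, $n=3$ and $h=5/6<\sin(\pi/3)$. Let $U(x)$ be the maximum of $p^Tx$ over the four vectors $p=\pm(1,0,0)^T,\ \pm(1,\sqrt2,0)^T$, and let $p(x)$ be a maximizer. The discontinuous coupling $f=h\|x\|\,p(x)/\|p(x)\|$ satisfies $\|f\|\le h\|x\|$.

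Along any absolutely continuous solution, $\dot U=p(x)^T\dot x$ almost everywhere. If $p(x)=(1,0,0)^T$, then $|x_2|\le\sqrt{2/3}\,\|x\|$ and $\dot U=x_2+h\|x\|$. If $p(x)=(1,\sqrt2,0)^T$, then $x_2\ge0$ and $\dot U=x_2+\sqrt2x_3+\sqrt3h\|x\|$. The other two cases are symmetric. In all cases $\dot U\ge(h-\sqrt{2/3})\|x\|$, and $h>\sqrt{2/3}$. Thus no input yields a bounded global solution from $x(0)\ne0$.

## VI. Conclusion

For integrator chains of equal order $n$ with unknown, pairwise, time-invariant Lipschitz couplings, the exact limit on the coupling is $\rho(H)=\sin(\pi/n)$. Below it, randomized event-triggered controllers with a common clock achieve almost sure boundedness without communication links, even with arbitrarily fast matched parameters.

The controller is not intended for practical use. Its list of protocols comes from a compactness argument, and its gains and waiting times are very large. We have not determined the exact limit for unequal orders, or whether a deterministic controller can handle the whole class $\Phi$.

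## Appendix A

**Proof of Lemma 1.** Choose $0<\nu_i<\mu_i$ and $\gamma_0<1$ such that $F=[h_{ij}/\nu_i]$ has $\rho(F)<\gamma_0$. The vector $s=(I-F/\gamma_0)^{-1}\mathbf 1$ is positive and satisfies

$$
\sum_jh_{ij}s_j\le\gamma_0\nu_is_i. \tag{17}
$$

In parts a)–d) we treat one chain and omit its index.

*a) A pointwise estimate.* Let $\lambda\in\mathbb C$ and $p\in\mathbb C^n$ with $p_n=0$. The path graph on $n-1$ vertices has spectral radius $2\cos(\pi/n)$, so

$$
\|(A^T+\lambda)p\|^2\ge\big(1+|\lambda|^2-2|\lambda|\cos(\pi/n)\big)\|p\|^2\ge\mu^2\|p\|^2 .
$$

For general $p$ we obtain $\mu\|p\|\le\|(A^T+\lambda)p\|+3|p_n|$. This follows by removing the last component when $|\lambda|\le2$, and from $\|A\|=1$ otherwise. Fix $\nu<\nu'<\mu$. By the Cauchy–Schwarz inequality, for large $\beta$,

$$
\nu'^2\|p\|^2\le\|(A^T+\lambda)p\|^2+\beta^2|p_n|^2\qquad\text{for all }\lambda,p. \tag{18}
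$$

*b) An estimate on the line.* Let $\kappa>0$ and $\mathcal Lq=\dot q+\kappa tq+A^Tq$, where $q\in H^1(\mathbb R)$ and $tq\in L^2$. Put $\psi(t)=(\kappa/\pi)^{1/4}e^{-\kappa t^2/2}$ and $y(t)=\psi(t-\tau)q(t)$. By Plancherel's theorem and (18),

$$
\nu'^2\|y\|_{L^2}^2\le\|\dot y+\kappa\tau y+A^Ty\|_{L^2}^2+\beta^2\|y_n\|_{L^2}^2 .
$$

Here $\dot y+\kappa\tau y+A^Ty=\psi(t-\tau)\,[\mathcal Lq-2\kappa(t-\tau)q]$. Integrate over $\tau\in\mathbb R$. Since $\psi^2$ is a probability density with mean zero and variance $1/(2\kappa)$,

$$
(\nu'^2-2\kappa)\|q\|_{L^2}^2\le\|\mathcal Lq\|_{L^2}^2+\beta^2\|q_n\|_{L^2}^2. \tag{19}
$$

*c) An estimate on an interval.* Let $I=[-T/2,T/2]$ with $T>2+2/\kappa$. Extend $q\in H^1(I)$ continuously to the line by solving $\mathcal Lq=0$ outside $I$. The extension has Gaussian decay, and outside $I$ the function $\|q\|^2$ decays at rate at least $\kappa T-2$.

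On $[T/2-1,T/2]$ we have $\frac d{dt}\|q\|^2\le\|q\|^2+\|\mathcal Lq\|^2$. The same holds in reversed time at the left end. Therefore

$$
\int_{\mathbb R\setminus I}\|q\|^2\le\frac{\|q(T/2)\|^2+\|q(-T/2)\|^2}{\kappa T-2}\le\frac{1}{\kappa T-2}\int_I\big(2\|q\|^2+\|\mathcal Lq\|^2\big).
$$

With $\iota=\beta^2/(\kappa T-2)$, inequality (19) gives

$$
\frac{\nu'^2-2\kappa-2\iota}{1+\iota}\int_I\|q\|^2\le\int_I\big(\|\mathcal Lq\|^2+\beta^2q_n^2\big).
$$

Choose $\kappa$ small and then $T$ large, so that the fraction is at least $\nu^2$. One choice of $\beta,\kappa,T$ serves all chains. Put $w=e^{\kappa t^2/2}$ and $q=p/w$. For every $p\in H^1(I)$ we obtain

$$
\nu^2\int_Iw^{-2}\|p\|^2\le\mathfrak a(p,p):=\int_Iw^{-2}\big(\|\dot p+A^Tp\|^2+\beta^2p_n^2\big). \tag{20}
$$

*d) Linear steering.* By (20), the bilinear form $\mathfrak a$ is an equivalent inner product on $H^1(I)$. Given $d\in L^2$ and $z^0,z^1$, the Riesz theorem provides a unique $p$ with

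$$
\mathfrak a(p,y)=y(T/2)^Tz^1-y(-T/2)^Tz^0-\int_Iy^Td\qquad\text{for all }y\in H^1(I).
$$

Set $z=w^{-2}(\dot p+A^Tp)$ and $v=\beta^2w^{-2}p_n$. The identity says that $\dot z=Az+bv+d$, with endpoint values $z^0$ and $z^1$. The map $(d,z^0,z^1)\mapsto(z,v)$ is linear and bounded into $H^1\times H^1$.

Write $\|z\|_w=\|wz\|_{L^2(I)}$. If $z^0=z^1=0$, then $\|z\|_w^2\le\mathfrak a(p,p)$, and (20) gives $\mathfrak a(p,p)\le\|d\|_w\,\mathfrak a(p,p)^{1/2}/\nu$. Hence, in general,

$$
\|z\|_w\le\|d\|_w/\nu+C(\|z^0\|+\|z^1\|). \tag{21}
$$

*e) Fixed point.* On a subnetwork, map $y\in L^2(I)$ to the trajectory $z$ obtained from d) with $d_i=\sum_j\phi_{ij}(y_j)$. This map is continuous. By (2), (17) and (21), it preserves a ball of radius $C'(|z^0|+|z^1|)/(1-\gamma_0)$ in the norm $\max_i\|y_i\|_w/s_i$. The image of this ball is bounded in $H^1$, hence relatively compact in $L^2$.

Schauder's theorem gives a fixed point, which is the required trajectory. Its input has $H^1$ norm at most a constant times $|z^0|+|z^1|$, uniformly in $\phi$ and the subnetwork. ∎

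## Appendix B

**Proof of Lemma 2.** Suppose that the responses of all members of $\mathcal S\setminus\mathcal A$ are bounded uniformly over all $H^1$ inputs supported on $\mathcal A$. There are $c>0$ and points $\xi$ of arbitrarily large norm $s$ with $\|\phi_{ij}(\xi)\|\ge cs$.

By Lemma 1, steer the subnetwork $\mathcal A$ from zero to the state equal to $\xi$ at $j$ and zero elsewhere. Its trajectory $z^\circ$ and the derivative $\dot z^\circ$ are $O(s)$. So there is $\tau\in(0,T)$, independent of $s$, with

$$
\Big\|\sum_{l\in\mathcal A}\phi_{il}(z_l^\circ(t))-\phi_{ij}(\xi)\Big\|\le cs/2\qquad\text{on }[T-\tau,T].
$$

Apply the same input to the subnetwork $\mathcal S$. Our supposition and (4) give $z_{\mathcal A}-z^\circ=O(1)$. Integrating the equation of subsystem $i$ yields

$$
\|z_i(T)-z_i(T-\tau)\|\ge\tau cs/2-O(1),
$$

which is a contradiction for large $s$.

Hence $\max_{[0,T]}\|z_r\|$ is unbounded for some $r\in\mathcal S\setminus\mathcal A$. This quantity depends continuously on the input and vanishes at zero input. Multiplying inputs by factors in $[0,1]$ therefore produces every value $a\ge0$. ∎

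## Appendix C

**Proof of Lemma 3.** Define

$$
c_1=1,\qquad c_{q+1}=E\big((1+K)c_q+\Lambda+2\big),\qquad \Gamma=Kc_N,\qquad c_*=c_{N+1}.
$$

We construct sets $\mathcal A_q$ with $q$ members such that, at the start of search slot $q$,

$$
|z|\le c_q(m_i+D)\qquad\text{for all }i\in\mathcal A_q. \tag{22}
$$

For $q=1$, take a subsystem whose state has the largest norm.

Given $\mathcal A_q$, let $m=\min_{i\in\mathcal A_q}m_i$ and $z^0=\frac m{m+D}z_{\mathcal A_q}$. Then $|z^0|\le c_qm$ and $|z^0-z_{\mathcal A_q}|\le c_qD$. On $\mathcal A_q$, let $v^*$ be an input from Lemma 1 that steers this subnetwork from $z^0$ to zero. Elsewhere let $v^*=0$. Then $v_i^*\in\Gamma m_i\,\mathcal U$ for all $i$.

Let $a$ be the largest state norm outside $\mathcal A_q$ during the slot, with $a=0$ if $q=N$. Apply (4) first to the whole network and then to the subnetwork $\mathcal A_q$. At the end of the slot,

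$$
|z|\le E\big((1+K)c_q+2\big)(m+D),\qquad |z|\le E\big((c_q+2)D+\Lambda a\big).
$$

If $q<N$, add to $\mathcal A_q$ a subsystem attaining $a$. Its new value of $m_i$ is at least $a-D$. The first inequality gives (22) at step $q+1$ for the old members, and the second gives it for the new member. If $q=N$, the second inequality gives $|z|\le c_*D$. ∎

## Appendix D

**Proof of Lemma 4.** Let $e_i=x_{i,n_i}-\zeta_i$, so that $|e|=|x-z|$. At the start of the period $|e|\le\Delta$, and

$$
\dot e_i=-\bar e_i|\bar e_i|/\Delta+g_i+(u_i-\alpha_i).
$$

Suppose $|e_i|=|e|\ge\delta S+8\sigma/\delta$. Then $\bar e_i$ has the sign of $e_i$, $|\bar e_i|\ge|e|/2$, and $|x|\le2|e|/\delta$. Also $|e|/(4\Delta)\ge2(1+L)/\delta$. Hence, at almost every such time,

$$
\frac d{dt}|e_i|\le-\frac{|e|^2}{4\Delta}+\frac{2L|e|}{\delta}+\sigma\le-\frac{2|e|}{\delta}+\sigma<0 .
$$

Since $S$ is nondecreasing, $|e|\le\delta S+8\sigma/\delta$ throughout the period.

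Comparing (1) with (3) and using Assumption 1 gives

$$
|d|\le\Lambda|e|+\delta(S+|e|)+\epsilon\le(\Lambda+2)(\delta S+8\sigma/\delta)=\eta S+C_0\sigma .
$$

Finally, $|\bar z-z|\le\Delta\le\sigma$. ∎
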